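\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Kbar}{\overline{\mathbb{K}}}
\newcommand{\M}{\mathtt{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof that binary forms can be decomposed\\ in nearly optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waring's problem for a binary form of degree $D$ asks for a shortest
expression of the form as a sum of $D$-th powers of linear forms. Bender,
Faug\`ere, Perret and Tsigaridas proved that a symbolic solution can be found
with $O(\M(D)\log D)$ arithmetic operations, where $\M$ is the cost of
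polynomial multiplication. Randomness is needed only when the solution is not
unique, and for a form of rank $r$ the algebraic degree of the output is at
most $\min(r,D-r+1)$.

We give a short, self-contained proof of this theorem. We encode a
decomposition as one rational function and its number of terms as the
\emph{length} of that function. The lengths of two distinct functions add up
to at least $D+2$, and Euclid's algorithm produces a pair that attains this
bound. Either the shorter member of the pair is the answer, or an explicit
combination of the two is. The only results that we import are the running
times of textbook operations on polynomials.
\end{abstract}

\noindent\emph{Keywords:} binary forms; Waring rank; symmetric tensor
decomposition; partial fractions; Euclidean algorithm; algebraic degree.

\section{Introduction}

A symmetric tensor of order $D$ can be read as a homogeneous polynomial of
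degree $D$, and then the tensors of rank one become powers of linear forms.
Splitting a symmetric tensor into as few rank-one pieces as possible is thus
Waring's problem for polynomials. This note concerns the cost of solving it in
two variables.

\paragraph{Binary form decomposition.}
Fix a field $\K$ of characteristic zero, an integer $D\ge1$, and a non-zero
form
\[
  f(x,y)=\sum\nolimits_{i=0}^{D}\tbinom{D}{i}\,a_i\,x^iy^{D-i},
  \qquad a_i\in\K .
\]
The \emph{rank} of $f$ is the least number of $D$-th powers of linear forms
over the algebraic closure $\Kbar$ whose sum is $f$. Collecting proportional
linear forms never adds terms, so it suffices to consider
\emph{decompositions} of the shape
\begin{equation}\label{eq:dec}
  f(x,y)=\sum\nolimits_{j=1}^{s}\lambda_j(\alpha_jx+y)^D+\lambda_\infty x^D ,
\end{equation}
with distinct \emph{nodes} $\alpha_j\in\Kbar$, non-zero $\lambda_j\in\Kbar$,
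and $\lambda_\infty\in\Kbar$. If $\lambda_\infty\neq0$, we count $\infty$ as a
further node and $\lambda_\infty x^D$ as a further term. A decomposition is
\emph{minimal} if its number of terms is the rank. The minimal decomposition
is \emph{unique} if all the minimal decompositions have the same set of nodes.

\paragraph{Previous work.}
\citet{sylvester} characterized the possible nodes by means of kernels of
Hankel matrices. The rank was determined for every binary form by
\citet{helmke} and by \citet{comas}, and \citet{huang} recently gave an
elementary treatment based on linear algebra. On the algorithmic side,
\citet{dur} handled odd degrees with the Berlekamp--Massey algorithm, and
\citet{helmke} used Pad\'e approximants and continued fractions.

The softly linear bound is due to \citet{bfpt16,bfpt}; the statement numbers
that we quote are those of the second paper. Their proof starts from
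Sylvester's theorem and from the structure theory of Hankel kernels of
\citet{heinig}. It matches the generators of these kernels with rows of the
Euclidean algorithm (Lemmas~10, 11, 18, 20 and~21). It then finds a
square-free kernel polynomial with small irreducible factors, by a
discriminant argument, a dimension count and a study of Lagrange interpolants
(Theorems~22 and~27, Proposition~29, Lemmas~30--32). Finally it recovers the
$\lambda_j$ with the Vandermonde solver of \citet{kaltofen}.

\paragraph{Formulation of the problem.}
The nodes need not lie in $\K$, so we describe them implicitly, as
\citet[Proposition-Definition~36 and Remark~37]{bfpt} do. A \emph{symbolic
decomposition} consists of $T,Q\in\K[z]$, with $Q$ square-free, and of
$\lambda_\infty\in\K$, such that
\begin{equation}\label{eq:symb}
  f(x,y)=\sum_{Q(\alpha)=0}\frac{T(\alpha)}{Q'(\alpha)}\,(\alpha x+y)^D
         +\lambda_\infty x^D
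\end{equation}
is a minimal decomposition.

\paragraph{Main results.}
We reprove the main theorem of \citet[Theorem~43]{bfpt}: a symbolic
decomposition can be computed in $O(\M(D)\log D)$ operations,
deterministically in the unique case, and by a Monte Carlo or a Las Vegas
algorithm otherwise. The same proof gives their bound $\min(r,D-r+1)$ on the
algebraic degree, where $r$ is the rank (their Theorem~28). It also shows that
at most $(D+1)(D+2)/2$ random choices fail, where their Proposition~29 has
$D^2+3D+1$. All of this is in Theorem~\ref{thm:main}. We do not revisit their
separate results on numerical approximation, bit complexity and tightness.

The proof is shorter for two reasons. First, we work with the fraction $T/Q$
and not with $Q$ alone. The $\lambda_j$ are then residues, and both minimality
and uniqueness follow from one inequality. We never have to describe a Hankel
kernel or solve a linear system. Second, in the non-unique case we write $Q$
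down in terms of a B\'ezoutian $B(z,t)$ with one random parameter $t$. Read as
a polynomial in $z$, it gives the bound on the algebraic degree. Read as a
polynomial in $t$, it gives the number of failures.

The tools are classical, and the contribution is their arrangement. Solving
for power sums by partial fractions goes back at least to \citet{ramanujan};
for binary forms see \citet{helmke} and \citet{reznick}.
Lemma~\ref{lem:gap} is the usual uniqueness argument for Pad\'e approximants,
and is close to \citet[Theorem~1]{massey}. Pairs like the one in
Lemma~\ref{lem:pair} are familiar in partial realization \citep{gragg}, in
decoding \citep{fitzpatrick}, and as bases of approximants or of annihilator
ideals \citep{neiger,norton}. From \citet{bfpt} we keep the use of the
half-GCD algorithm and the idea of prescribing nodes in $\K$ by interpolation
(their Lemma~25); a Wronskian also occurs in their Theorem~22. The B\'ezoutian
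plays the part of the Christoffel--Darboux kernel in quadrature with a
prescribed node, see \citet{blekherman}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} turns decompositions into fractions and recalls
Euclid's algorithm. Section~\ref{sec:algo} states the algorithm and proves it
correct. Section~\ref{sec:complexity} bounds the algebraic degree and the
number of operations.

\paragraph{Notation.}
The degree of a rational function is $\deg(T/Q)=\deg T-\deg Q$, with
$\deg0=-\infty$. It is the top exponent of its expansion in decreasing powers
of $z$. We count field operations and zero tests in $\K$ at unit cost, and
$\M$ is a multiplication time for $\K[z]$ in the sense of
\citet[Section~8.3]{gathen}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Decompositions as fractions}

We encode $f$ by the rational function
\[
  S:=\sum\nolimits_{i=0}^{D}a_i\,z^{-i-1}.
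\]

\begin{definition}
Let $\rho=T/Q\in\Kbar(z)$ be in lowest terms. Its \emph{length} is
\begin{equation}\label{eq:length}
  \ell(\rho):=\deg Q+\max\bigl(0,\;D+2+\deg(S-\rho)\bigr)
            =\max\bigl(\deg Q,\;D+2+\deg(QS-T)\bigr).
\end{equation}
We call $\rho$ \emph{admissible} if $Q$ is square-free and
$\deg(S-\rho)\le-D-1$. The second condition is equivalent to
$\ell(\rho)\le\deg Q+1$.
\end{definition}

\begin{lemma}\label{lem:dict}
Sending \eqref{eq:dec} to $\rho=\sum_j\lambda_j/(z-\alpha_j)$ is a bijection
from the decompositions of $f$ to the admissible fractions. The decomposition
attached to $\rho=T/Q$, in lowest terms, has $\ell(\rho)$ terms. It is given
by \eqref{eq:symb}, where $\lambda_\infty$ is the coefficient of $z^{-D-1}$ in
$S-\rho$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:dec} says that $a_i=\sum_j\lambda_j\alpha_j^i$ for $i<D$
and that $a_D=\sum_j\lambda_j\alpha_j^D+\lambda_\infty$. As
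$1/(z-\alpha)=\sum_{i\ge0}\alpha^iz^{-i-1}$, this is equivalent to
\begin{equation}\label{eq:moments}
  S-\rho=\lambda_\infty z^{-D-1}+(\text{lower powers of }z).
\end{equation}
So $\rho$ is admissible, and its length is $s$ if $\lambda_\infty=0$ and $s+1$
otherwise. Conversely, an admissible $\rho=T/Q$ has simple poles, and it has
negative degree because $S$ and $S-\rho$ do. Its partial fraction expansion is
therefore $\sum_{Q(\alpha)=0}\frac{T(\alpha)}{Q'(\alpha)}\frac1{z-\alpha}$,
and \eqref{eq:moments} holds for exactly one $\lambda_\infty$.
\end{proof}

Our task is now to find a shortest admissible fraction. The next inequality is
the only lower bound that we need.

\begin{lemma}\label{lem:gap}
If $\rho\neq\tilde\rho$, then $\ell(\rho)+\ell(\tilde\rho)\ge D+2$.
\end{lemma}

\begin{proof}
Write $\rho=T/Q$ and $\tilde\rho=\tilde T/\tilde Q$ in lowest terms. The
polynomial
\[
  T\tilde Q-\tilde TQ=Q\,(\tilde QS-\tilde T)-\tilde Q\,(QS-T)
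\]
is non-zero. By \eqref{eq:length}, its degree is at most
$\ell(\rho)+\ell(\tilde\rho)-D-2$.
\end{proof}

\subsection{The Euclidean algorithm}\label{sec:euclid}

Let $A:=z^{D+1}S=\sum_ia_iz^{D-i}$, a non-zero polynomial. The \emph{rows} of
the extended Euclidean algorithm for $z^{D+1}$ and $A$ are
$(T_0,Q_0,R_0)=(-1,0,z^{D+1})$, $(T_1,Q_1,R_1)=(0,1,A)$ and, as long as
$R_k\neq0$,
\[
  (T_{k+1},Q_{k+1},R_{k+1})=(T_{k-1},Q_{k-1},R_{k-1})-q_k\,(T_k,Q_k,R_k),
\]
where $q_k$ is the quotient of $R_{k-1}$ by $R_k$. For every $k\ge1$,
\begin{equation}\label{eq:rows}
  R_k=z^{D+1}(Q_kS-T_k),\qquad
  T_kQ_{k-1}-T_{k-1}Q_k=\pm1,\qquad
  \deg Q_k+\deg R_{k-1}=D+1 .
\end{equation}
Indeed, the first relation is linear in the row and holds for rows $0$ and
$1$. The other two hold for $k=1$. Each step changes the sign of the
determinant, and raises $\deg Q_k$ by $\deg q_k=\deg R_{k-1}-\deg R_k>0$.

We use the following textbook cost bounds \citep[Chapters~9--11]{gathen}; for
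(F2) see also \citet{brent}. Each task takes $O(\M(D)\log D)$ operations and
no randomness.
\begin{itemize}
\item[(F1)] Multiplication, division with remainder and GCD of polynomials of
  degree $O(D)$; the product of $O(D)$ linear factors; evaluation of a
  polynomial of degree $O(D)$ at $O(D)$ points; interpolation at $O(D)$
  points.
\item[(F2)] \emph{Half-GCD:} computing rows $h-1$ and $h$, where
  $\deg R_{h-1}\ge\frac{D+1}2>\deg R_h$.
\end{itemize}

\section{The Algorithm}\label{sec:algo}

Algorithm~\ref{alg} first finds two fractions for which Lemma~\ref{lem:gap} is
an equality (Section~\ref{sec:pair}). If one is strictly shorter and
admissible, it is the answer. If not, the algorithm combines the two so as to
make the denominator square-free (Section~\ref{sec:sqfree}).

\begin{algorithm}[ht]
\caption{\textsc{FractionDecomp}}\label{alg}
\textbf{Input:} a non-zero binary form $f$ of degree $D$.\quad
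\textbf{Output:} a symbolic decomposition of $f$.
\begin{enumerate}
\item Compute the fractions $T_v/Q_v$ and $T_w/Q_w$ of Lemma~\ref{lem:pair},
  and their lengths $m\le n$.
\item If $m<n$ and $T_v/Q_v$ is admissible, return $(T,Q):=(T_v,Q_v)$ and the
  coefficient $\lambda_\infty$ of $z^{-D-1}$ in $S-T/Q$.
\item Choose $n-m$ elements of $\{0,\dots,n-1\}$ that are not roots of $Q_v$.
  Let $G$ be the monic polynomial with these simple roots, and let $\mu$, of
  degree less than $n-m$, interpolate $Q_w/Q_v$ at them. (If $m=n$, then $G=1$
  and $\mu=0$.) Put
  \[ U:=Q_v,\qquad W:=(Q_w-\mu Q_v)/G . \]
\item Draw $t$ uniformly from $\{1,\dots,(D+1)(D+2)\}$. Return
  $\lambda_\infty:=0$ and
  \[
    (T,Q):=U(t)\,(T_w,Q_w)-\bigl(U(t)\,\mu+W(t)\,G\bigr)\,(T_v,Q_v).
  \]
\end{enumerate}
\end{algorithm}

\subsection{Computing the two fractions}\label{sec:pair}

\begin{lemma}\label{lem:pair}
In $O(\M(D)\log D)$ operations we can compute fractions $T_v/Q_v$ and
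$T_w/Q_w$ over $\K$, in lowest terms, and their lengths $m$ and $n$, such that
\begin{itemize}
\item[(a)] $1\le m\le n$ and $m+n=D+2$;
\item[(b)] $Q_v$ and $Q_w$ are coprime, and $\deg Q_v=m$ or $\deg Q_w=n$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:rows} and \eqref{eq:length}, for $k\ge1$ the fraction $T_k/Q_k$
is in lowest terms and has length $\max(\deg Q_k,\,1+\deg R_k)$. Take the
least $k\ge1$ with $\deg R_k<\deg Q_k$. It exists because the last remainder
is zero, and $k\ge2$ because $R_1\ne0$ and $Q_1=1$. Rows $k$ and $k-1$ then
give fractions of lengths $\deg Q_k$ and $1+\deg R_{k-1}$. These numbers are
positive and, by \eqref{eq:rows}, their sum is $D+2$ and $Q_k,Q_{k-1}$ are
coprime. Ordering the two fractions by length gives (a) and (b).

The condition that defines $k$ can be written as
$\deg R_{k-1}+\deg R_k<D+1$. Hence $k\in\{h,h+1\}$, with $h$ as in (F2), and
one half-GCD and at most one more Euclidean step suffice.
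\end{proof}

\subsection{Computing a square-free denominator}\label{sec:sqfree}

The choice in step~3 is possible because $Q_v$ has at most $m$ roots, and $W$
is a polynomial by the choice of $\mu$. Substituting $Q_w-\mu Q_v=GW$ in
step~4 gives
\begin{equation}\label{eq:Q}
  Q(z)=G(z)\,B(z,t),\qquad\text{where}\quad B(z,t):=U(t)\,W(z)-W(t)\,U(z).
\end{equation}
We call $t\in\K$ \emph{good} if this polynomial $Q$ is square-free of degree
$n$.

\begin{lemma}\label{lem:good}
All but at most $m(D+1)$ elements of $\K$ are good.
\end{lemma}

\begin{proof}
We have $Q_w=GW+\mu U$ and $\deg(\mu U)<n$. So Lemma~\ref{lem:pair}(b) shows
that $U$ and $W$ are coprime and that $\max(\deg U,\deg W)=m\ge1$. In
particular they are linearly independent. The characteristic being zero, the
Wronskian $W'U-WU'$ is non-zero. Its degree is at most $2m-2$, as the terms in
$z^{2m-1}$ cancel. Therefore
\[
  H:=G\cdot(W'U-WU')
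\]
is non-zero, of degree at most $(n-m)+(2m-2)=D$.

Consider the following polynomials in $t$: the coefficient of $z^m$ in
$B(z,t)$, and $B(\xi,t)$ for each root $\xi\in\Kbar$ of $H$. There are at most
$D+1$ of them. Each is a non-trivial linear combination of $U(t)$ and $W(t)$,
and so has at most $m$ roots.

Fix $t\in\K$ outside all these roots. Then $B(z,t)$ has degree $m$ in $z$ and
is coprime to $H$, hence to $G$. If it had a multiple root $\xi$, the non-zero
vector $(U(t),-W(t))$ would be annihilated by both $(W(\xi),U(\xi))$ and
$(W'(\xi),U'(\xi))$, and $\xi$ would be a root of the Wronskian, hence of $H$.
So $B(z,t)$ is square-free, and $t$ is good by \eqref{eq:Q}.
\end{proof}

\subsection{Correctness of Algorithm~\ref{alg}}

\begin{proposition}\label{prop:correct}
\leavevmode
\begin{itemize}
\item[(i)] If the algorithm stops at step~2, then the rank is $m$, the minimal
  decomposition is unique, and the output is a symbolic decomposition.
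\item[(ii)] Otherwise the rank is $n$, the minimal decomposition is not
  unique, and the output is a symbolic decomposition whenever $t$ is good.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gap}, every fraction other than $T_v/Q_v$ has length at
least $D+2-m=n$. Together with Lemma~\ref{lem:dict}, this proves (i).

In case (ii), either $m=n$ or $T_v/Q_v$ is not admissible. So every admissible
fraction has length at least $n$. Let $t$ be good and put $g:=U(t)\mu+W(t)G$,
a polynomial of degree at most $n-m$. By \eqref{eq:length},
\[
  QS-T=U(t)\,(Q_wS-T_w)-g\,(Q_vS-T_v)
\]
has degree at most $n-D-2$. As $\deg Q=n$, we get $\deg(S-T/Q)\le-D-2$. Thus
$T/Q$ is admissible, with $\lambda_\infty=0$, and its length is the degree of
its reduced denominator. This length is at least $n$, so it equals $n$ and
$T/Q$ is in lowest terms. By Lemma~\ref{lem:dict}, the rank is $n$ and the
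output is a symbolic decomposition.

Finally, $B(t,t)=0$, so $t$ is one of the nodes. Infinitely many $t\in\K$ are
good, so infinitely many sets of nodes occur.
\end{proof}

\paragraph{Example.}
Take $(a_0,\dots,a_4)=(1,2,3,4,5)$, the example of \citet{bfpt}. Rows $2$ and
$3$ are
\[
  (-1,\;2-z,\;z^3+2z^2+3z+10)\qquad\text{and}\qquad(z,\;(z-1)^2,\;5-6z).
\]
So $T_v/Q_v=z/(z-1)^2$ has length $2$ and is not admissible, and the rank is
$4$. With $G=z(z-2)$ we find $\mu=2-z$ and $W=z-2$. The value $t=-1$ is good.
It gives $Q=z(z-2)(z+1)(3z-5)$ and $T=z(z-2)(3z+4)-4$, and the residues of
$T/Q$ yield
\[
  f=-\tfrac25\,y^4-\tfrac23\,(2x+y)^4+\tfrac1{24}\,(-x+y)^4
    +\tfrac{81}{40}\,\bigl(\tfrac53x+y\bigr)^4 .
\]

\section{Complexity}\label{sec:complexity}

\subsection{Algebraic degree of the problem}

Each $\lambda_j=T(\alpha_j)/Q'(\alpha_j)$ lies in $\K(\alpha_j)$. The degrees
over $\K$ of all the numbers in \eqref{eq:symb} are therefore controlled by
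the irreducible factors of $Q$.

\begin{proposition}\label{prop:degree}
Let $r$ be the rank of $f$, and let $Q$ be returned at step~2, or at step~4
with a good $t$. Every irreducible factor of $Q$ over $\K$ has degree at most
$\min(r,D-r+1)$.
\end{proposition}

\begin{proof}
At step~2 we have $\deg Q\le m=r$, and $r\le n-1=D-r+1$. At step~4 we have
$r=n$, so $\min(r,D-r+1)=m-1$. By \eqref{eq:Q} and $B(t,t)=0$, the polynomial
$Q$ is the product of $G\cdot(z-t)$, which splits over $\K$, and a factor of
degree $m-1$. Moreover $m-1\ge1$: a fraction of length $1$ is admissible, so
for $m=1$ the algorithm stops at step~2.
\end{proof}

\subsection{Arithmetic complexity}

\begin{theorem}\label{thm:main}
Let $f$ be a non-zero binary form of degree $D$ and rank $r$ over a field $\K$
of characteristic zero. Algorithm~\ref{alg} uses $O(\M(D)\log D)$ operations
in $\K$. It determines $r$, and whether the minimal decomposition is unique,
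without randomness.
\begin{itemize}
\item[(i)] If the minimal decomposition is unique, the algorithm is
  deterministic and returns a symbolic decomposition.
\item[(ii)] Otherwise it returns a symbolic decomposition for all but at most
  $(D+1)(D+2)/2$ values of $t\in\K$, hence with probability at least $1/2$.
  There is also a Las Vegas version, of expected cost $O(\M(D)\log D)$.
\end{itemize}
In both cases, the irreducible factors of $Q$ over $\K$ have degree at most
$\min(r,D-r+1)$.
\end{theorem}

\begin{proof}
Correctness and the degree bound are Propositions~\ref{prop:correct}
and~\ref{prop:degree}. The number of values of $t$ that are not good is
bounded by Lemma~\ref{lem:good}, since $m\le(D+2)/2$.

Step~1 has the stated cost by Lemma~\ref{lem:pair}. In step~2, admissibility
means that $\gcd(Q_v,Q_v')=1$ and $\deg Q_v\ge m-1$, and $\lambda_\infty$ is
the quotient of the polynomial $QA-Tz^{D+1}$ by $Q$. Step~3 consists of two
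multipoint evaluations, a product of linear factors, an interpolation, a
multiplication and a division. Step~4 consists of two evaluations and a
constant number of sums and products. All the degrees are $O(D)$, so (F1)
applies throughout.

For the Las Vegas version, repeat step~4 until $\deg Q=n$ and $\gcd(Q,Q')=1$.
Each round costs $O(\M(D)\log D)$, and the expected number of rounds is at
most~$2$.
\end{proof}

\begin{remark}
In the notation of \citet{bfpt}, $m=N_1+1$ and $n=N_2+1$, and the
homogenizations of $Q_v$ and $Q_w$ in these degrees can serve as $P_v$ and
$P_w$. So Proposition~\ref{prop:correct} also recovers their rank formula and
uniqueness criterion (Lemma~17 and Corollary~26). If $m=n$ and one of the two
fractions is admissible, it already gives a minimal decomposition with no
random choice. In that case step~4 serves only to lower the bound on the
algebraic degree from $r$ to $r-1$.
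\end{remark}

\end{document}
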